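# Simplex Post-Nonlinear Mixtures Under Unknown Full-Support Noise: Generic Identifiability From K+1 Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work considers post-nonlinear mixtures of $K\ge 3$ dependent components in the probability simplex, with noise entering before the unknown distortions. The noise is independent of the components and across channels. Its densities are unknown. They need only be positive and of bounded variation, with characteristic functions that vanish on no interval. We replace the noiseless sum-to-one criterion by a symmetry between two independent samples, which requires no noise model. For every latent distribution that affinely spans the simplex and almost every mixing matrix, $K+1$ channels identify the distortions, the noise distributions and the distribution of the clean mixture, up to the scale and origin of each channel. The closest earlier guarantee for this kind of model uses $2K-1$ channels. We also show that $K-1$ channels do not suffice, and give an estimator that is consistent over compact classes containing a solution. The case of exactly $K$ channels remains open.**

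***Index Terms*—post-nonlinear mixture, dependent components, probability simplex, unknown noise, identifiability**

## I. Introduction

In a post-nonlinear mixture (PNM), each output of a linear mixing system passes through an unknown monotone function. The model describes uncalibrated sensors, and it also underlies nonmetric factor analysis [1]. Its classical identifiability theory relies on independent latent components [2], [3].

Proportions, such as material abundances in a pixel, cannot be independent. Yang *et al.* [4] observed that their sum-to-one constraint can take the place of independence. Lyu and Fu [5], [6] removed the restrictive assumptions of that work and showed that $K\ge3$ channels suffice for $K$ components. They later treated general subspace constraints [7].

These results differentiate an equation that holds exactly on the support of the data. Gaussian noise of any variance, added before the distortions, makes that support a full box, which says nothing about the distortions. Direct deconvolution is not available either, because the noise is additive only in the unknown coordinates that one is trying to learn. It is therefore unclear whether identifiability survives noise, particularly noise of unknown distribution.

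We show that it does, at a cost of at most one channel. The assumptions are those in the abstract, stated precisely in Section II. The contributions are as follows.

1. We give a noisy counterpart of the sum-to-one criterion. With $M\ge K+1$ channels and a generic mixing matrix, each of its solutions removes the distortions on the channels to which it is applied (Theorem 2).
2. We deduce identifiability of the whole noisy model (Theorem 3), and consistency of an estimator over compact classes containing a solution (Theorem 4).
3. We show that identifiability can fail when $M\le K-1$ (Proposition 1).

The latent distribution may be continuous, singular or discrete. The noise may have any strength and need not have a mean. The distortions need not be differentiable.

## II. Background

### A. Post-Nonlinear Mixtures With Noise

Let $\Delta=\{s\in\mathbb R^K: s\ge0,\ \mathbf 1^\top s=1\}$. The observations follow

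$$x=g(y),\qquad y=As+n,\qquad s\in\Delta, \tag{1}$$

where $A\in\mathbb R^{M\times K}$ has rows $a_m^\top$ and $g$ acts coordinatewise. Write $\mu$ for the law of $s$, $\mathcal S$ for its support, and $\varphi_m$ for the characteristic function of $n_m$.

Call a real random variable *gap-free* if its characteristic function does not vanish identically on any open interval. We make three assumptions.

- **(A1)** The affine span of $\mathcal S$ is the hyperplane $\mathbf 1^\top s=1$.
- **(A2)** The variables $s,n_1,\dots,n_M$ are independent. Each $n_m$ is gap-free and has a density $p_m:\mathbb R\to(0,\infty)$ of bounded variation.
- **(A3)** Each $g_m:\mathbb R\to\mathbb R$ is continuous and strictly monotone.

All of $A$, $\mu$, $p_m$ and $g_m$ are unknown. Infinitely divisible laws are gap-free, and so are laws with an exponential moment. Thus (A2) covers Gaussian, Laplace, logistic, Student and Cauchy noise, as well as finite Gaussian mixtures.

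Every bounded subset of $\mathbb R^{K-1}$ lies in a simplex. Hence (1) also describes factor models with $K-1$ bounded, arbitrarily dependent factors.

### B. Noisy Dependent Component Analysis: Prior Art

The closest result is due to Freyberger [8]. It identifies unknown monotone transformations and unknown error distributions in a model with $R$ factors from $2R+1$ measurements, under completeness and density conditions. For (1), this means $2K-1$ channels. That result allows unbounded factors, which ours does not. It builds on the operator diagonalization of Hu and Schennach [9], in which two separate groups of measurements must each be informative about the whole latent vector. See also [10].

Other works specify the latent distribution, as in Gaussian copula factor analysis [11], or assume independent latent coordinates [12]. Gassiat *et al.* [13] remove noise of unknown distribution when it is additive in the observed coordinates.

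Two ingredients of our proof are classical. Reducing ratios of characteristic functions to Cauchy's equation goes back to Kotlarski [14]. Recovering a transformation from the derivative of a distribution with respect to location is the idea behind Horowitz's estimator [15]. The new steps are the two-sample criterion and a second-order expansion around one point of $\mathcal S$. They allow a single channel to replace a whole group.

## III. Proposed Approach

### A. Proposed Formulation

The noiseless criterion of [4], [5] seeks invertible functions $f_m$ with $\sum_m f_m(x_m)=1$. Its guarantee, in the form given in the journal version of [5], is the following.

**Theorem 1** [6]. *Let $n=0$ and $3\le K\le M\le K(K-1)/2$, and draw $A$ from an absolutely continuous distribution. Suppose that the functions $h_m=f_m\circ g_m$ are invertible and twice differentiable, and that $\sum_m h_m(a_m^\top s)=1$ on $\Delta$. Then, almost surely, every $h_m$ is affine.*

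With noise, the correct functions give a sum equal to one plus a combination of noise terms. We express this without referring to the noise distribution.

Split the channels into two nonempty sets $I$ and $J$. Let $x'$ be an independent copy of $x$, and put $u=(f_m(x_m))_{m\in I}$ and $u'=(f_m(x'_m))_{m\in I}$. The criterion is

$$\text{find}\quad f_m:g_m(\mathbb R)\to\mathbb R,\quad m\in I, \tag{2a}$$

$$\text{s.t.}\quad (u+u',\,x_J,\,x'_J,\,\mathbf 1^\top u)\ \overset d=\ (u+u',\,x_J,\,x'_J,\,\mathbf 1^\top u'), \tag{2b}$$

$$f_m\text{ is continuous and strictly monotone, and }u_m\text{ is gap-free.} \tag{2c}$$

It depends only on the law of $x$.

**Lemma 1 (Feasibility).** *Let $x$ follow (1) and (A3), with $s,n_1,\dots,n_M$ independent and each $n_m$ gap-free. Suppose that $\sum_{m\in I}c_m a_m^\top s$ is almost surely constant, with every $c_m\neq0$. Then $f_m=c_mg_m^{-1}$ solves (2).*

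*Proof:* Here $\mathbf 1^\top u$ equals a constant plus $c^\top n_I$. Exchanging $n_I$ and $n'_I$ preserves the joint law of the underlying variables. It leaves $u+u'$, $x_J$ and $x'_J$ unchanged, and it turns $\mathbf 1^\top u$ into $\mathbf 1^\top u'$. This proves (2b).

The characteristic function of $u_m$ is $\varphi_m(c_m\omega)$ times that of a bounded variable. The second factor is entire and has isolated zeros, so $u_m$ is gap-free. ∎

In particular, for $|I|=K$ and almost every $A$, the choice $c=A_I^{-\top}\mathbf 1$ gives a solution.

Now assume (A1)–(A3) and fix any solution of (2). Let $h_m=f_m\circ g_m$. For a probability measure $\alpha$ on $\mathcal S$ and $\xi\in\mathbb R^I$, define

$$\psi_m(\omega,z)=\mathbb E\,e^{\mathrm i\omega h_m(z+n_m)},\qquad \Phi_\alpha(\xi)=\int\prod_{m\in I}\psi_m(\xi_m,a_m^\top s)\,\alpha(ds).$$

Write $\Phi_s$ when $\alpha$ is the point mass $\delta_s$. Let $\mathcal P$ be the weak closure of the set of conditional laws $\mu(\cdot\mid A_Js\in B)$, taken over Borel sets $B$ of positive probability. Note that $\mu\in\mathcal P$.

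The next lemma lets us condition on the clean values of the channels in $J$.

**Lemma 2.** *For all $\alpha,\beta\in\mathcal P$, $\xi\in\mathbb R^I$ and $t\in\mathbb R$,*

$$\Phi_\alpha(\xi+t\mathbf 1)\,\Phi_\beta(\xi)=\Phi_\alpha(\xi)\,\Phi_\beta(\xi+t\mathbf 1). \tag{3}$$

*Proof:* Fix $\xi$ and $t$, and set

$$G(s,s')=\Phi_s(\xi+t\mathbf 1)\Phi_{s'}(\xi)-\Phi_s(\xi)\Phi_{s'}(\xi+t\mathbf 1).$$

This function is bounded and continuous. In (2b) we may replace $x_J,x'_J$ by $y_J,y'_J$. Equating characteristic functions at $(\xi,\eta,\eta',t)$ gives

$$\prod_{j\in J}\varphi_j(\eta_j)\varphi_j(\eta'_j)\cdot\mathbb E\big[G(s,s')\,e^{\mathrm i\eta^\top A_Js+\mathrm i\eta'^\top A_Js'}\big]=0 .$$

The product is nonzero near the origin, so the expectation vanishes there. The expectation is the Fourier transform of a compactly supported complex measure, and is therefore entire. That measure must be zero. Evaluating it on $B\times B'$ proves (3) for conditional laws. Weak limits follow by continuity. ∎

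**Lemma 3.** *Suppose that $\delta_{s^*}\in\mathcal P$. Then the open set $\Omega_m=\{\omega:\psi_m(\omega,a_m^\top s^*)\ne0\}$ is dense for every $m\in I$.*

*Proof:* Abbreviate $\psi_m(\omega)=\psi_m(\omega,a_m^\top s^*)$. Choose $t_0>0$ with $[-t_0,t_0]\subset\Omega_q$ for all $q\in I$. Apply (3) with $\alpha=\delta_{s^*}$, $\beta=\mu$ and $\xi=\omega e_m$:

$$\psi_m(\omega+t)\prod_{q\ne m}\psi_q(t)\cdot\mathbb E e^{\mathrm i\omega u_m}=\psi_m(\omega)\,\Phi_\mu(\omega e_m+t\mathbf 1).$$

Suppose that $\psi_m$ vanishes on an open interval $U$. By (2c), $\mathbb Ee^{\mathrm i\omega u_m}\neq0$ on a dense subset of $U$. Hence $\psi_m$ vanishes on $U+(-t_0,t_0)$. Iterating gives $\psi_m(0)=0$, a contradiction. ∎

**Lemma 4.** *Let $\Omega\subset\mathbb R$ be open and dense, with $[-t_1,t_1]\subset\Omega$ for some $t_1>0$. Let $r:\Omega\to\mathbb C$ be continuous, with $r(-\omega)=\overline{r(\omega)}$ near zero. Consider the following identities for all $\omega,\omega+t\in\Omega$ with $|t|\le t_1$.*

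*(a) If $r(\omega+t)=r(\omega)+r(t)$, then $r(\omega)=\mathrm ic\omega$ for some real $c$.*

*(b) If $r(\omega+t)=r(\omega)r(t)$ and $r(0)=1$, then $r(\omega)=e^{\mathrm ic\omega}$ for some real $c$.*

*Proof:* On some interval $[-t_2,t_2]$ this is the classical local Cauchy equation, after taking a continuous logarithm in (b). The conjugate symmetry makes $c$ real. Then $r(\omega)-\mathrm ic\omega$, or $r(\omega)e^{-\mathrm ic\omega}$ in (b), takes equal values at any two points of $\Omega$ within distance $t_2$. By density, any two points of $\Omega$ are joined by a chain of such steps. ∎

The last lemma collects the generic properties of $A$ that we need.

**Lemma 5.** *Assume (A1) and $K\ge3$, and fix affinely independent points $s^0,s^1,s^2\in\mathcal S$. Almost every $A$ has the following properties.*

*(i) Any $K$ of the vectors $a_1,\dots,a_M,\mathbf 1$ are linearly independent.*

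*(ii) For each $m$, the numbers $a_m^\top(s^1-s^0)$ and $a_m^\top(s^2-s^0)$ are linearly independent over $\mathbb Q$.*

*(iii) If $\mathcal S$ is finite, each map $s\mapsto a_m^\top s$ is injective on $\mathcal S$.*

*(iv) If $\mathcal S$ is infinite, then for each $j$ there are a point $s^*\in\mathcal S$ and laws $\alpha_\nu=\mu(\cdot\mid a_j^\top s\in B_\nu)$ whose supports shrink to $s^*$. They satisfy $\kappa_\nu:=\int\|s-s^*\|^2d\alpha_\nu>0$ and, for all distinct $m,q\neq j$,*

$$\frac1{\kappa_\nu}\int a_m^\top(s-s^*)\;a_q^\top(s-s^*)\,d\alpha_\nu\ \longrightarrow\ \sigma_{mq}\ne0. \tag{4}$$

*Proof:* Properties (i)–(iii) exclude countably many zero sets of nonzero polynomials.

For (iv), let $\mathcal S'$ be the set of accumulation points of $\mathcal S$. It is nonempty and compact, and $\mathcal S\setminus\mathcal S'$ is countable. The support function of a compact set is convex, hence differentiable almost everywhere. Where it is differentiable, the maximizer is unique and equals the gradient.

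Thus, for almost every $a_j$, the function $a_j^\top s$ has a unique maximizer $s^*$ on $\mathcal S'$. It also has a unique maximizer on $\mathcal S'\cup\{v\}$ for every $v\in\mathcal S\setminus\mathcal S'$. It follows that $s^*$ is the only point of $\mathcal S$ with $a_j^\top s=a_j^\top s^*$.

Let $\alpha_\nu$ be the law of $s$ given $|a_j^\top(s-s^*)|<1/\nu$. By compactness, its support shrinks to $s^*$. Since $s^*$ is an accumulation point of $\mathcal S$, we have $\kappa_\nu>0$. The matrices

$$\Sigma_\nu=\kappa_\nu^{-1}\int(s-s^*)(s-s^*)^\top d\alpha_\nu$$

are positive semidefinite with trace one, so they have a nonzero limit point $\Sigma$. They depend on $A$ only through $a_j$, and in a Borel manner.

For fixed $a_j$, each $a_m^\top\Sigma a_q$ is a nonzero polynomial in the other rows. By Fubini's theorem, almost every $A$ satisfies

$$\limsup_\nu\prod_{m<q,\ m,q\ne j}|a_m^\top\Sigma_\nu a_q|>0 .$$

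Passing to a subsequence gives (4). ∎

We can now state the main result.

**Theorem 2 (Nonlinearity Removal Under Unknown Noise).** *Assume (A1)–(A3), $K\ge3$ and $M\ge K+1$. Let $A$ lie outside the Lebesgue null set of Lemma 5, which does not depend on the noise or the distortions. Then, for every split $(I,J)$, every solution of (2) satisfies*

$$f_m\circ g_m(y)=c_my+d_m,\qquad c_m\ne0,\quad y\in\mathbb R,\quad m\in I .$$

*Moreover, $\sum_{m\in I}c_ma_m^\top s$ is constant on $\Delta$, and $|I|\ge K$.*

*Proof:* Whenever $\delta_{s^*}\in\mathcal P$, take $\Omega_m$ and $t_0$ from Lemma 3 and its proof, and put

$$R_m(\omega,s)=\frac{\psi_m(\omega,a_m^\top s)}{\psi_m(\omega,a_m^\top s^*)},\qquad\omega\in\Omega_m .$$

By (3), for every $\alpha\in\mathcal P$,

$$\int\prod_{m\in I} R_m(\xi_m+t,s)\,d\alpha=\int\prod_{m\in I}R_m(\xi_m,s)\,d\alpha, \tag{5}$$

provided that $\xi_m,\xi_m+t\in\Omega_m$ for all $m\in I$. We distinguish two cases.

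**Case 1: $\mathcal S$ is finite, or $|J|\ge K-1$.**

By Lemma 5(i) or (iii), the map $s\mapsto A_Js$ is injective on $\mathcal S$. Conditioning on shrinking balls and using compactness gives $\delta_s\in\mathcal P$ for every $s\in\mathcal S$.

Take $s^*=s^0$ and $\alpha=\delta_s$ with $s\in\{s^1,s^2\}$. Comparing (5) at $\xi=\omega e_m$ and at $\xi=0$ yields

$$R_m(\omega+t,s)=R_m(\omega,s)\,R_m(t,s),\qquad |t|\le t_0 .$$

By Lemma 4(b), $R_m(\omega,s)=e^{\mathrm ib\omega}$ for some real $b$. Since $\Omega_m$ is dense,

$$h_m(a_m^\top s+n_m)\overset d=h_m(a_m^\top s^0+n_m)+b .$$

Both sides are continuous functions of $n_m$, strictly monotone in the same direction. Since $p_m>0$, comparing quantiles shows that these two functions coincide on $\mathbb R$.

Consider the set of $\tau$ for which $h_m(y+\tau)-h_m(y)$ does not depend on $y$. It is a closed subgroup of $\mathbb R$, and it contains the two numbers in Lemma 5(ii). It is therefore all of $\mathbb R$. Thus $h_m-h_m(0)$ is additive and continuous, so $h_m$ is affine.

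**Case 2: $\mathcal S$ is infinite and $|J|\le K-2$.**

Here $|I|\ge3$. Fix $j\in J$ and take $s^*$ and $\alpha_\nu$ from Lemma 5(iv). Both $\alpha_\nu$ and its limit $\delta_{s^*}$ belong to $\mathcal P$.

*Step 1: Differentiation in the location.* Let $Dp_m$ be the distributional derivative of $p_m$, a nonzero finite signed measure. For bounded continuous $F$, Fubini's theorem gives

$$\int [F(z+e)-F(z_0+e)]\,p_m(e)\,de=-\int_{z_0}^z\!\int F(w+e)\,Dp_m(de)\,dw .$$

Hence $\psi_m(\omega,z)$ is continuously differentiable in $z$. Put $H_m(e)=h_m(a_m^\top s^*+e)$. The derivative at $z=a_m^\top s^*$ is

$$\dot\psi_m(\omega)=-\int e^{\mathrm i\omega H_m(e)}\,Dp_m(de). \tag{6}$$

This function is continuous. It is not identically zero, because $H_m$ is injective and $Dp_m\neq0$.

Define $r_m(\omega)=\dot\psi_m(\omega)/\psi_m(\omega,a_m^\top s^*)$ on $\Omega_m$. Then $r_m(0)=0$ and $r_m\not\equiv0$. For each fixed $\omega\in\Omega_m$,

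$$R_m(\omega,s)=1+r_m(\omega)\,a_m^\top(s-s^*)+o(\|s-s^*\|). \tag{7}$$

*Step 2: Isolating a pair of channels.* Take distinct $m,q\in I$ and $|t|\le t_0$. Let $\omega,\omega+t\in\Omega_m$ and $\omega',\omega'+t\in\Omega_q$. Use (5) at the four points

$$\xi=\omega e_m+\omega'e_q,\quad \omega e_m,\quad \omega'e_q,\quad 0,$$

and add the results with signs $+,-,-,+$. This gives

$$\begin{aligned}&\int[R_m(\omega+t,s)-R_m(t,s)]\,[R_q(\omega'+t,s)-R_q(t,s)]\prod_{k\in I\setminus\{m,q\}}R_k(t,s)\,d\alpha_\nu\\&\qquad=\int[R_m(\omega,s)-1]\,[R_q(\omega',s)-1]\,d\alpha_\nu .\end{aligned}$$

Expand each bracket by (7). The remaining product is $1+o(1)$, so the total error is $o(\kappa_\nu)$. Divide by $\kappa_\nu$, let $\nu\to\infty$, and cancel the nonzero limit $\sigma_{mq}$ in (4):

$$[r_m(\omega+t)-r_m(t)]\,[r_q(\omega'+t)-r_q(t)]=r_m(\omega)\,r_q(\omega'). \tag{8}$$

*Step 3: Solving (8).* Fix $t$. The nonempty open set where $r_m\ne0$ meets the dense set $\Omega_m-t$, and likewise for $q$. So the right side of (8) is not identically zero. Separating variables gives unique numbers $\lambda_m(t)$ with

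$$r_m(\omega+t)-r_m(t)=\lambda_m(t)\,r_m(\omega),\qquad\lambda_m(t)\lambda_q(t)=1\quad(m\ne q).$$

Since $|I|\ge3$, it follows that $\lambda_m(t)^2=1$. Evaluating at one fixed $\omega$ with $r_m(\omega)\ne0$ shows that $\lambda_m(t)\to1$ as $t\to0$. Hence $\lambda_m(t)=1$ for all small $t$.

Lemma 4(a) now gives $r_m(\omega)=\mathrm ic_m\omega$ with real $c_m\ne0$. By density and continuity,

$$\dot\psi_m(\omega)=\mathrm ic_m\omega\,\psi_m(\omega,a_m^\top s^*),\qquad\omega\in\mathbb R. \tag{9}$$

*Step 4: Recovering the distortion.* Drop the index $m$. After replacing $(H,c)$ by $(-H,-c)$ if necessary, assume that $H$ is increasing. Let $\rho$ be the law of $H(n)$, and write $H_\#$ for push-forward by $H$. By (6), equation (9) is the Fourier transform of the distributional identity

$$c\,D\rho=H_\#(Dp).$$

Integrate from $-\infty$. There is no constant of integration, because $\rho$ is a finite measure. Since $p(-\infty)=0$, the measure $c\rho$ has density $p\circ H^{-1}$ on $H(\mathbb R)$. The countably many jumps of $p$ do not affect this.

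By definition, we also have $\rho=(p\circ H^{-1})\,H_\#\mathrm{Leb}$. As $p>0$, we obtain $c\,H_\#\mathrm{Leb}=\mathrm{Leb}$ on $H(\mathbb R)$. Evaluating on an interval gives $H(e_2)-H(e_1)=c(e_2-e_1)$. Thus $h_m$ is affine.

**The linear relation.** In both cases $h_m(y)=c_my+d_m$ with $c_m\neq0$, and $\mathcal P$ contains a point mass $\delta_{s^*}$. Equation (3) at $\xi=0$ gives $\Phi_\mu(t\mathbf 1)=\Phi_{s^*}(t\mathbf 1)$. For small $t$ the noise factors cancel, leaving

$$\mathbb E\,e^{\mathrm itc^\top A_I(s-s^*)}=1 .$$

So $c^\top A_Is$ is almost surely constant. By (A1), $A_I^\top c$ is a multiple of $\mathbf 1$. Lemma 5(i) then forces $|I|\ge K$. ∎

### B. Latent Component Identification

Theorem 2 yields uniqueness among all competing models with gap-free noise. The competitor needs neither a generic mixing matrix nor a noise density.

**Theorem 3 (Model Identifiability).** *Assume the hypotheses of Theorem 2. Suppose that*

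$$x\overset d=\tilde g(\tilde A\tilde s+\tilde n),$$

*where $\tilde A\in\mathbb R^{M\times K}$, $\tilde s\in\Delta$, and $\tilde g$ satisfies (A3). Suppose also that $\tilde s,\tilde n_1,\dots,\tilde n_M$ are independent and that each $\tilde n_m$ is gap-free. Then there are an invertible diagonal matrix $\Lambda$ and vectors $b,b'$ such that*

$$\tilde g^{-1}(g(y))=\Lambda y+b+b',\qquad \tilde A\tilde s\overset d=\Lambda As+b,\qquad\tilde n\overset d=\Lambda n+b' .$$

*If the supports of $s$ and $\tilde s$ both contain the vertices of $\Delta$, then $\tilde A=(\Lambda A+b\mathbf 1^\top)\Pi$ and $\tilde s\overset d=\Pi^\top s$ for a permutation matrix $\Pi$.*

*Proof:* Every open subinterval of $g_m(\mathbb R)$ contains $x_m$ with positive probability. The interval $\tilde g_m(\mathbb R)$ therefore contains $g_m(\mathbb R)$, and $\tilde g_m^{-1}\circ g_m$ is well defined.

Choose any $K$ channels. Since $\Delta$ has dimension $K-1$, some nontrivial combination $\sum c_m\tilde a_m^\top\tilde s$ over these channels is constant. Let $I$ be the support of $c$. Its complement is nonempty because $M\ge K+1$.

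By Lemma 1, the functions $c_m\tilde g_m^{-1}$ solve (2). Theorem 2 shows that $I$ consists of all $K$ chosen channels, and that $\tilde g_m^{-1}\circ g_m$ is affine for each of them. The choice of channels was arbitrary, so this holds for every $m$.

Rescale and shift the competing model so that $\tilde g^{-1}\circ g$ is the identity. Then $As+n\overset d=\tilde A\tilde s+\tilde n$. By Theorem 2, each set of $K$ channels is the support of a vector $c$ for which both $c^\top As$ and $c^\top\tilde A\tilde s$ are constant. The rest is a deconvolution argument in the manner of [14].

Let $\chi$ and $\tilde\chi$ be the characteristic functions of $As$ and $\tilde A\tilde s$. They are entire. Near the origin,

$$\chi(\xi)/\tilde\chi(\xi)=\prod_m k_m(\xi_m),\qquad k_m=\tilde\varphi_m/\varphi_m .$$

We have $\chi(\xi+tc)=\chi(\xi)\chi(tc)$, and the same holds for $\tilde\chi$. Taking $\xi=\omega e_m$ with $c_m\neq0$ gives $k_m(\omega+tc_m)=k_m(\omega)k_m(tc_m)$ near zero. Hence $k_m(\omega)=e^{\mathrm i\theta_m\omega}$ near zero, for some real $\theta_m$.

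By analyticity, $\chi(\xi)=e^{\mathrm i\theta^\top\xi}\tilde\chi(\xi)$ everywhere. The zeros of $\omega\mapsto\chi(\omega e_m)$ are isolated, so $\tilde\varphi_m(\omega)=e^{\mathrm i\theta_m\omega}\varphi_m(\omega)$ for all real $\omega$. Undoing the normalization proves the first claim.

For the last claim, the columns of $\Lambda A+b\mathbf 1^\top$ are affinely independent by Lemma 5(i). They are the vertices of the convex hull of the support of $\Lambda As+b$. This hull is also the convex hull of the $K$ columns of $\tilde A$, so the two sets of columns agree. Barycentric coordinates then give the law of $\tilde s$. ∎

Without the vertex condition, the remaining task is the noiseless linear problem of factoring the law of $As$. This is the setting of minimum-volume methods [16], [17].

### C. Sample-Based Implementation

Constraint (2b) can be written as a loss that involves no density estimate and no deconvolution. Let

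$$C_f(\xi,\eta)=\mathbb E\exp\Big(\mathrm i\sum_{m\in I}\xi_mf_m(x_m)+\mathrm i\eta^\top x_J\Big),$$

$$L(f)=\int\big|C_f(\xi+t\mathbf 1,\eta)\,C_f(\xi,\eta')-C_f(\xi,\eta)\,C_f(\xi+t\mathbf 1,\eta')\big|^2\,d\Gamma ,$$

where $\Gamma$ is the standard Gaussian law of $(\xi,\eta,\eta',t)$. The two products are the characteristic functions of the two sides of (2b). Thus $L(f)=0$ exactly when (2b) holds. Define $L_N$ in the same way, using averages over $N$ i.i.d. samples in place of $C_f$.

**Theorem 4 (Consistency).** *Assume the hypotheses of Theorem 2. Let $\mathcal F$ be a class of tuples satisfying (2c) that is compact under locally uniform convergence and contains a solution of (2). Let $\hat f_N$ minimize $L_N$ over $\mathcal F$. Almost surely, every limit point $f$ of $(\hat f_N)$ makes $f_m\circ g_m$ affine for all $m\in I$.*

*Proof:* Almost surely, the empirical law of $x$ converges weakly to the true law. On this event, let $f_N\to f$ locally uniformly along any subsequence. The extended continuous mapping theorem gives pointwise convergence of the empirical characteristic functions to $C_f$. By dominated convergence, $L_N(f_N)\to L(f)$.

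Apply this to a convergent subsequence of $(\hat f_N)$ and to a fixed solution $f^0\in\mathcal F$. Since $L_N(\hat f_N)\le L_N(f^0)\to0$, every limit point solves (2). Theorem 2 applies. ∎

For example, suppose that the $g_m$ are bi-Lipschitz, the noise has an exponential moment, and $|I|=K$. For $B$ large enough, one may take $\mathcal F$ to consist of all monotone $f_m$ with $|f_m(0)|\le B$ and absolute difference quotients in $[1/B,B]$. Theorem 4 concerns global minimizers and gives no convergence rate.

## IV. Counterexamples

The following examples show that the channel count is within one of optimal, and that two other hypotheses cannot simply be dropped.

**Proposition 1.** *In each setting below, for almost every $A$, some law of $x$ has two representations (1) for which $\tilde g_1^{-1}\circ g_1$ is not affine on the support of $y_1$.*

*(a) $M\le K-1$, with (A1)–(A3) holding for both representations.*

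*(b) $K=2$ and $M$ is arbitrary, with (A1)–(A3) holding for both.*

*(c) $K\ge3$ and $M$ is arbitrary, with (A1)–(A3) holding for both, except for positivity of the first noise density.*

*Proof:* (a) The interior of $A\Delta$ contains a closed cube $Q=Q_1\times Q'$. Let $z=As=(z_1,z')$ have any density $w$ on $Q$ bounded between two positive constants. Any law with a positive density on $Q$ is realized, with (A1), by drawing $s$ uniformly from the fiber over $z$.

Take $p_1(e)=e^{-|e|}/2$, and let $v(\cdot,z')=w(\cdot,z')*p_1$. With derivatives taken in the first variable, $v-\partial^2v=w$, and both $v$ and $\partial v$ are bounded.

Let $\gamma\ne\mathrm{id}$ be a smooth increasing diffeomorphism that equals the identity outside a compact subset of the interior of $Q_1$. The density of $(\gamma^{-1}(y_1),z')$ is $\tilde v=(v\circ\gamma)\gamma'$. Set

$$\tilde w=\tilde v-\partial^2\tilde v=\gamma'^3\,(w\circ\gamma)+(\gamma'-\gamma'^3-\gamma''')\,(v\circ\gamma)-3\gamma'\gamma''\,(\partial v\circ\gamma).$$

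This function vanishes outside $Q$. It is positive on $Q$ when $\gamma$ is close enough to the identity in $C^3$. Since $\tilde v$ is bounded, $\tilde v=\tilde w*p_1$, and so $\tilde w$ is a probability density. Replacing $(w,g_1)$ by $(\tilde w,g_1\circ\gamma)$ leaves the law of $x$ unchanged.

(b) Let $s$ take the two vertices as its values, and let $n_1$ be Gaussian. Put $\tau=A_{12}-A_{11}$ and $h(y)=y+\varepsilon\sin(2\pi y/\tau)$, with $\varepsilon\neq0$ small. Then $h(y+\tau)=h(y)+\tau$, so

$$h(a_1^\top s+n_1)=a_1^\top s+\tilde n_1,\qquad\tilde n_1=h(A_{11}+n_1)-A_{11}.$$

The new noise has a positive density of bounded variation and an exponential moment. Take $\tilde g_1=g_1\circ h^{-1}$.

(c) Let $s$ take the $K$ vertices as its values. Let $n_1$ be uniform on an interval so short that the support of $y_1$ consists of $K$ disjoint intervals. Choose an increasing homeomorphism $h$ that translates one of these intervals slightly and fixes the others. Changing the corresponding entry of $A$ and taking $\tilde g_1=g_1\circ h^{-1}$ gives the second representation. ∎

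## V. Conclusion

The distortions in a simplex-structured PNM remain identifiable when noise of unknown distribution precedes them. Under (A1)–(A3), with $K\ge3$ and generic mixing, $K+1$ channels suffice and $K-1$ do not. The sum-to-one equation is replaced by a symmetry between two samples. Its solutions are determined by how pairs of channels interact near one point of the latent support.

The proof needs one channel outside the linear relation in order to reach that point. It therefore does not decide whether the noiseless count $M=K$ suffices for all latent and noise distributions in this class.
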